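# Identifying Hellinger-Distinguishable Stochastic Automata from Frequent Prefixes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact identification of the structure of a deterministic probabilistic automaton from random strings. We assume that every transition ends a prefix of probability at least $p$, and that the laws of the next $\ell$ letters from any two distinct states are at squared Hellinger distance at least $\eta$. No separation in the $L_\infty$ distance is required. We give a polynomial-time algorithm that recovers the structure, with high probability, from $\tilde O(\ell/(p\eta))$ strings. If stopping moves are frequent in the same sense and time is unrestricted, $\tilde O(1/(p\eta))$ strings suffice, which is optimal up to logarithmic factors. If learning parity with noise is hard, no polynomial-time learner can lower any of the three exponents in the first bound.

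## 1 Introduction

Deterministic probabilistic finite automata (DPFA) are used to model language, software behaviour and non-Markovian environments [5, 8, 19]. In such applications the transition graph is often of as much interest as the distribution it defines.

Carrasco and Oncina [7] showed that this graph can be identified in the limit. Thollard and Clark [20] gave a finite-sample result. Their algorithm ALISA returns an automaton isomorphic to the target from a sample whose size is polynomial in the usual parameters and in $1/p$ and $1/\mu$. Here each state is reached by some prefix of probability at least $p$, and any two states differ by more than $\mu$ on the probability of some *single string*.

The second hypothesis is restrictive. Two states can generate disjoint sets of strings and still be exponentially close in this sense. Later work has used the $L_2$ distance [12], distances between prefix probabilities [2, 3, 8], and distances defined by a prescribed family of languages [10]. We will see a simple family of targets on which all these parameters are exponentially bad.

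In this article we replace $\mu$ by the squared Hellinger distance $\eta$ between the laws of the next $\ell$ letters. This quantity governs the difficulty of telling two states apart when both laws are *known*. We take the parameter $p$ over transitions, as exact identification requires (section 3). Our results are the following.

- The structure can be identified in polynomial time from $\tilde O(\ell/(p\eta))$ strings (Theorem 1). The target may have cycles.
- If the stopping moves are also frequent, an exponential-time learner needs only $\tilde O(1/(p\eta))$ strings (Theorem 2). Up to logarithms, this is the cost of locating the end of one transition when the rest of the automaton is known (Proposition 2).
- If learning parity with noise is hard, the exponents of $\ell$, $1/p$ and $1/\eta$ in Theorem 1 are optimal for polynomial-time learners, even on the class of Theorem 2 (Theorem 3 and Corollary 3).

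The notation $\tilde O$ hides logarithms of the number of states, of $\ell$, $1/p$ and $1/\eta$, and of the inverse failure probability. Neither upper bound depends on the alphabet, except through $p$.

A related line of work approximates the target distribution under $L_\infty$ distinguishability, with no hypothesis on frequent prefixes [2, 9, 18, 19]. Our results do not contain these. Section 3 shows that, if parity with noise is hard, the two relaxations cannot be combined. The algorithms of [15, 16] learn more general models, but they use conditional queries, whereas we use only independent strings. For stationary processes, [21] proves consistent recovery of the graph when states are separated over a finite horizon, and leaves efficient algorithms and rates open.

Sections 2 to 4 fix the setting. Sections 5 and 6 present and analyse the algorithm. Section 7 treats its running time and the lower bounds.

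## 2 Preliminaries

Let $\Sigma$ be a finite alphabet, let $\#$ be an end marker, and put $\Gamma=\Sigma\cup\{\#\}$. Every string is padded with infinitely many copies of $\#$. If $w=uz$, we write $u^{-1}w=z$.

**Definition 1.** A DPFA consists of a finite set of states $Q$, an initial state $q_0$, a distribution $\theta_q$ on $\Gamma$ for each $q\in Q$, and a state $\tau(q,\sigma)$ for each $q\in Q$ and $\sigma\in\Sigma$ with $\theta_q(\sigma)>0$. In state $q$ it emits a letter drawn from $\theta_q$. On $\sigma\in\Sigma$ it goes to $\tau(q,\sigma)$. On $\#$ it goes to a sink $\bot\notin Q$, which emits $\#$ forever. Every state must be reachable and must lead to $\bot$ with probability one.

A *move* is a pair $(q,a)\in Q\times\Gamma$ with $\theta_q(a)>0$. It is a *transition* if $a\in\Sigma$. The *structure* of a DPFA is its labelled transition graph together with its initial state.

We write $\mathcal D_q$ for the law of the string generated from $q$, and $\mathcal D_q^t$ for the law of its first $t$ letters. For $u\in\Gamma^*$, $P(u)$ is the probability that a string generated from $q_0$ begins with $u$. If $P(u)>0$, then $q(u)$ is the state (or sink) reached by $u$.

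Throughout, $n\ge2$ is a bound on $|Q|$. For each state $q$ we fix a most probable prefix $u_q$ leading to $q$. Deleting a cycle cannot lower the probability of a prefix, so we take $|u_q|<n$.

The squared Hellinger distance is
$$h^2(D,D')=\sum_y\Big(\sqrt{D(y)}-\sqrt{D'(y)}\Big)^2 .$$
It equals $2(1-\mathrm{BC})$, where $\mathrm{BC}=\sum_y\sqrt{D(y)D'(y)}$ is the affinity. The total variation distance and the Kullback–Leibler divergence satisfy $\mathrm{TV}^2\le h^2\le\mathrm{KL}$.

**Definition 2 (distinguishability).** A DPFA is *$(\eta,\ell)$-distinguishable* if $h^2(\mathcal D_q^\ell,\mathcal D_{q'}^\ell)\ge\eta$ for all states $q\ne q'$. It is *$\mu$-distinguishable* if $\max_x|\mathcal D_q(x)-\mathcal D_{q'}(x)|>\mu$ for all states $q\ne q'$.

**Definition 3 (accessibility).** A DPFA is *$p$-accessible* if $P(u_q\sigma)\ge p$ for every transition $(q,\sigma)$. It is *fully $p$-accessible* if $P(u_qa)\ge p$ for every move $(q,a)$.

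In both cases $P(u_q)\ge p$ for every state $q$. We always take $p,\eta\le1$.

**Proposition 1.**

(a) *A $\mu$-distinguishable DPFA is $(\mu^2,\lceil n/\mu\rceil)$-distinguishable.*

(b) *Suppose that $h^2(\mathcal D_q,\mathcal D_{q'})\ge2\eta$ for all $q\neq q'$, and that the expected length from every state is at most an integer $L\ge1$. Then the DPFA is $(\eta,\,2L\lceil\log_2(2/\eta)\rceil)$-distinguishable.*

*Proof.* (a) Let $x$ separate $q$ from $q'$, with $\mathcal D_q(x)>\mu$, say. Suppose that the path of $x$ from $q$ visits some state $r$ times. Removing the part between the first and the $j$-th visit, for $1\le j\le r$, gives $r$ distinct strings of probability greater than $\mu$. Hence $r<1/\mu$, and $|x|+1\le n/\mu$. The first $\lceil n/\mu\rceil$ letters therefore determine whether a string equals $x$. Now use $\mathrm{TV}^2\le h^2$.

(b) By Markov's inequality and the Markov property, the length from any state is at least $2Lj$ with probability at most $2^{-j}$. For the stated $\ell$, strings of length at least $\ell$ thus contribute at most $\eta$ to $h^2(\mathcal D_q,\mathcal D_{q'})$. Shorter strings contribute equally before and after truncation. □

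## 3 Learning structures

We discuss the information given to the learner with the help of a variant of the parity automaton of Kearns et al. [13].

**Example 1.** Fix $s=(s_0,\dots,s_{k-1})\in\{0,1\}^k$. The states are $q_0$, a state $q_f$ that always stops, and the pairs $(i,b)$ with $0\le i\le k$ and $b\in\{0,1\}$.

- For $i<k$, state $(i,b)$ draws a fair bit $x$, emits the letter $a_i^x$, and goes to $(i+1,\,b\oplus s_ix)$.
- State $(k,b)$ emits $a_k^b$ with probability $3/4$ and $a_k^{1-b}$ otherwise, and goes to $q_f$.
- State $q_0$ goes to each $(i,b)$ with equal probability, by a letter specific to that state.

This DPFA is fully $\frac1{8k+8}$-accessible and $(\frac14,k+1)$-distinguishable.

**The states.** As in [20], only the bound $n$ is given.

**Distinguishability.** The learner is given $\eta$ and $\ell$. By Proposition 1, every $\mu$-distinguishable target is covered with polynomial parameters. The converse fails. In Example 1, the states $(0,0)$ and $(0,1)$ differ by at most $2^{-k-1}$ on every string and every prefix, and their $L_2$ distance is less than $2^{-k/2}$.

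A small prescribed family of languages does not help. For a fixed language, the difference between its probabilities from these two states is half the Fourier coefficient at $s$ of a function $\{0,1\}^k\to[-1,1]$ that does not depend on $s$. By Parseval's identity, this difference exceeds $\mu$ in absolute value for at most $\mu^{-2}$ values of $s$. A family that works for every $s$ must contain at least $\mu^22^k$ languages.

**Accessibility.** The learner is given $p$. In [20] this parameter is a minimum over states. For exact isomorphism it must also cover the transitions. Indeed, a transition of vanishing probability can be added with vanishing effect on the other parameters, and a sample of bounded size will almost never contain it. Corollary 1 gives what can be recovered when only the states are known to be frequent.

It would not be enough to assume that each transition is *used* by a fraction $p$ of the strings. Start Example 1 at $(0,0)$ and delete the unreachable states. Every transition is then used with probability at least $1/8$. But a string is now just a noisy parity example, and the structure reveals $s$.

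## 4 The learning model

**Definition 4.** A learner *identifies* a class of DPFA from $N$ strings with confidence $1-\delta$ if, for every target in the class, it returns the structure of the target up to isomorphism with probability at least $1-\delta$. Its input consists of $n,p,\eta,\ell,\delta$ and $N$ independent strings from the target. It runs in *polynomial time* if its time is polynomial in $n$, $|\Sigma|$, $\ell$, $1/p$, $1/\eta$, $\log(1/\delta)$ and the total length of the sample.

We take $\delta\le1/2$. Once the structure is known, the probabilities can be estimated as in [18, 20]; we make no new claim about that step.

The computational lower bound uses learning parity with noise. In $\mathrm{LPN}_k$, one receives independent examples $(z,\langle s,z\rangle\oplus e)$, where $z$ is uniform in $\{0,1\}^k$ and the independent bit $e$ is $1$ with probability $1/4$. The *LPN assumption* is that no algorithm running in time polynomial in $k$ finds every $s$ with probability at least $1/2$.

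## 5 The LIMA algorithm

State-merging algorithms compare the empirical distributions of the suffixes that follow two prefixes. When these distributions have high entropy, no suffix is seen twice and the comparison says little. We instead learn a model of the continuations of each frequent prefix, and build the tests from these models. We call the algorithm LIMA, for Learning Isomorphic Machines by Aggregation.

The models can be learned before any merge is decided. After its first letter, a continuation is generated from some state, and that state has a frequent prefix of its own. A model for $t+1$ letters can therefore be built from a mixture of the models for $t$ letters. We train all these mixtures simultaneously on the same strings.

Several ingredients are classical. Working backwards from good restart points is the principle of policy search by dynamic programming [1]. Turning sequential Bayesian predictions into an estimate is the progressive mixture method; see [22]. Tests based on bounded transforms of likelihood ratios go back to Le Cam and Birgé; see [4, 14].

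Put $M=\lceil 2(2n+1)/p\rceil$ and $J=\lceil\log_2(4n/\delta)\rceil$.

**Algorithm 1: LIMA**

1. *Frequent prefixes.* Draw $N_1=\lceil(8/p)\ln(18M/\delta)\rceil$ strings. Let $T$ be the set of words of $\Gamma^{\le2n}$ that begin at least $pN_1/2$ of them, and let $V=T\cap\Sigma^*$.

2. *Models.* Run Algorithm 2 independently $J$ times. Let $\mathcal H$ be the set of all the distributions on $\Gamma^\ell$ that it returns.

3. *Tests.* Let $\mathcal F$ be the set of functions $(H-H')/(H+H')$ with $H,H'\in\mathcal H$, where $0/0=0$. Put
$$\beta=\ln(8M|\mathcal H|^2/\delta),\qquad m=\lceil320\beta/\eta\rceil .$$
Draw $\lceil16m/p\rceil$ new strings. For $w\in V$, take the first $m$ that begin with $w$, and keep the $\ell$ letters following $w$ in each. Let $\psi_w(f)$ be the mean of $2f-f^2$ over these $m$ words. Declare $w$ and $w'$ *separated* if $\psi_w(f)+\psi_{w'}(-f)>\eta/4$ for some $f\in\mathcal F$.

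4. *Merging.* The output states are the classes of the relation "not separated". The initial state is the class of the empty word. Each $v\sigma\in V$ gives a transition labelled $\sigma$ from the class of $v$ to the class of $v\sigma$.

The algorithm fails if it lacks strings in step 3, or if step 4 does not define a deterministic graph. The set $T$ is prefix-closed and has at most $2/p$ words of each length, so $|T|\le M$.

Algorithm 2 has a parameter $N$ and uses the sets $C(v)=\{\sigma\in\Sigma:v\sigma\in V\}$. It maintains two kinds of data.

- For each $v\in V$, it keeps a count for each letter of $C(v)\cup\{\#\}$, initially $1$. The normalised counts form a distribution $\hat\theta_v$.
- For each $w=v\sigma$ with $v\in V$ and $\sigma\in C(v)$, and each $0\le t<\ell$, it keeps a probability vector $\alpha_w^t$ on $V$, initially uniform.

These define distributions $H_v^t$ and $G_w^t$ on $\Gamma^t$. The distribution $H_v^0$ is the point mass on the empty word, and
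$$G_w^t=\sum_{v\in V}\alpha_w^t(v)H_v^t,\qquad H_v^{t+1}(\sigma y)=\hat\theta_v(\sigma)\,G_{v\sigma}^t(y),\qquad H_v^{t+1}(\#^{t+1})=\hat\theta_v(\#),\tag{1}$$
for $\sigma\in C(v)$. All other words have probability zero.

**Algorithm 2: Learning the continuations**

1. For each round $i=1,\dots,N$, draw a string $X_i$. Make the following updates, using the distributions (1) as they stood at the start of the round.
   - For each vector $\alpha_w^t$ such that $w$ is a prefix of $X_i$, let $y$ be the $t$ letters following $w$. If $G_w^t(y)>0$, compute $\alpha'(v)=\alpha_w^t(v)H_v^t(y)/G_w^t(y)$. Then make $\alpha_w^t(v)$ proportional to $1+\lfloor MN\alpha'(v)\rfloor$.
   - For each prefix $va$ of $X_i$ with $v\in V$ and $a\in C(v)\cup\{\#\}$, increment the count of $a$ at $v$.
2. Choose a round uniformly at random. Return the distributions $H_v^\ell$, $v\in V$, from the start of that round.

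The rounding keeps the numbers short. It also keeps all weights positive, and the new weight of $v$ is at least $\frac N{N+1}\alpha'(v)$.

## 6 Analysis of the algorithm

**Theorem 1 (identification in polynomial time).** *For a suitable $N$, LIMA identifies the $p$-accessible, $(\eta,\ell)$-distinguishable DPFA with at most $n$ states, with confidence $1-\delta$, in polynomial time, from*
$$O\!\left(\frac{\ell}{p\eta}\,\log\frac{n\ell}{p\eta}\,\log\frac n\delta\right)$$
*strings.*

We prove one lemma for each of the first three steps. Call $T$ *good* if it contains every $u\in\Gamma^{\le2n}$ with $P(u)\ge p$, and no $u$ with $P(u)<p/8$.

**Lemma 1.** *$T$ is good with probability at least $1-\delta/4$.*

*Proof.* At most $M/2$ words of $\Gamma^{\le 2n}$ have $P(u)\ge p$. By the Chernoff bound, each is missed with probability at most $e^{-pN_1/8}$.

Put $s=pN_1/2\ge1$. A word with $P(u)<p/8$ is included with probability at most
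$$\left(\frac{eN_1P(u)}s\right)^s=\left(\frac e4\right)^s\left(\frac{8P(u)}p\right)^s\le\frac{8P(u)}p\,e^{-pN_1/8}.$$
The values $P(u)$ sum to $2n+1$ over $\Gamma^{\le2n}$. The total failure probability is thus at most $\frac92Me^{-pN_1/8}\le\delta/4$. □

From now on $T$ is fixed. The next lemma does not use distinguishability.

**Lemma 2.** *Suppose that, for every state $q$, we have $u_q\in V$, the set $C(u_q)$ contains the labels of all the transitions of $q$, and $|C(u_q)|\le c\,P(u_q)$. Then, for every $q$, the output of Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{KL}(\mathcal D_q^\ell\,\|\,H_{u_q}^\ell)\le\frac{c\,\ell\,\ln(eM(N+1))}N .$$

*Proof.* A subscript $i$ denotes the value at the start of round $i$. All counts and weights are positive. By induction on $t$, the distribution $H^t_{u_q,i}$ is positive on the support of $\mathcal D_q^t$, and $G^t_{u_q\sigma,i}$ is positive on the support of $\mathcal D^t_{\tau(q,\sigma)}$. All divergences below are therefore finite. Put
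$$R_t(q)=\sum_{i=1}^N\mathbb E\,\mathrm{KL}(\mathcal D_q^t\,\|\,H_{u_q,i}^t).$$

*The mixtures.* Fix a transition $(q,\sigma)$ with end $q'$, and let $w=u_q\sigma$ and $v=u_{q'}$. If $X_i$ begins with $wy_i$, where $|y_i|=t$, then $\alpha_w^t(v)$ is multiplied by at least
$$\frac N{N+1}\cdot\frac{H_{v,i}^t(y_i)}{G_{w,i}^t(y_i)}.$$
This weight starts at $1/|V|\ge1/M$ and never exceeds $1$. Since $N\ln(1+1/N)\le1$,
$$\sum_{i:\ X_i\text{ begins with }w}\ln\frac{H_{v,i}^t(y_i)}{G_{w,i}^t(y_i)}\le\ln(eM).$$
Given the earlier rounds, the expected contribution of round $i$ to this sum is
$$P(w)\Big[\mathrm{KL}(\mathcal D_{q'}^t\|G_{w,i}^t)-\mathrm{KL}(\mathcal D_{q'}^t\|H_{v,i}^t)\Big].$$
Consequently
$$\sum_{i=1}^N\mathbb E\,\mathrm{KL}(\mathcal D_{q'}^t\|G_{w,i}^t)\le R_t(q')+\frac{\ln(eM)}{P(u_q)\,\theta_q(\sigma)}.\tag{2}$$

*The first letter.* Let $d=|C(u_q)|$. Suppose that $s\le N$ letters are observed after $u_q$, and let $\Pi$ be the multinomial coefficient of their numbers of occurrences. The product of the probabilities that $\hat\theta_{u_q}$ successively gives them is $1/\big(\binom{s+d}d\Pi\big)$. Their probability under $\theta_q$ is at most $1/\Pi$. The logarithm of the ratio of the second quantity to the first is thus at most $\ln\binom{s+d}d\le d\ln(N+1)$. Taking expectations as before,
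$$\sum_{i=1}^N\mathbb E\,\mathrm{KL}(\theta_q\|\hat\theta_{u_q,i})\le\frac{d\ln(N+1)}{P(u_q)}.\tag{3}$$

*The recursion.* Apply the chain rule to (1), and use (2) and (3). The term of a transition $(q,\sigma)$ has weight $\theta_q(\sigma)$, which cancels the same factor in the denominator of (2). There are at most $d$ such terms, so
$$R_{t+1}(q)\le\max_{q'}R_t(q')+\frac{d\,\ln(eM(N+1))}{P(u_q)}.$$
Since $R_0=0$, we get $R_\ell(q)\le c\,\ell\ln(eM(N+1))$. The expected divergence at a random round is $R_\ell(q)/N$. □

Call $\mathcal H$ *accurate* if each state $q$ has some $H\in\mathcal H$ with $h^2(\mathcal D_q^\ell,H)\le\eta/40$. The other members of $\mathcal H$ may be arbitrary.

**Lemma 3.** *Suppose that $T$ is good and $\mathcal H$ is accurate. With probability at least $1-\delta/2$, step 3 has enough strings and, for all $w,w'\in V$:*

1. *if $q(w)=q(w')$, then $w$ and $w'$ are not separated;*
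2. *if $h^2(\mathcal D^\ell_{q(w)},\mathcal D^\ell_{q(w')})\ge\eta$, then they are separated.*

*Proof.* Each $w\in V$ begins at least $2m$ strings in expectation. The probability that some $w$ begins fewer than $m$ is at most $Me^{-m/4}\le\delta/8$.

Extend the sample indefinitely, so that the first $m$ continuations of $w$ are independent with law $\mathcal D_{q(w)}^\ell$. Write $\mathbb E_w$ for expectation under this law. The variable $2f-f^2$ lies in $[-3,1]$ and has variance at most $9\,\mathbb E_wf^2$. By Bernstein's inequality, with probability at least $1-2e^{-\beta}$,
$$\big|\psi_w(f)-\mathbb E_w(2f-f^2)\big|\le\sqrt{\frac{18\beta\,\mathbb E_wf^2}m}+\frac{3\beta}m\le\frac{\mathbb E_wf^2}8+\frac{39\beta}m.\tag{4}$$
With probability at least $1-\delta/4$, this holds for all $w\in V$ and $f\in\mathcal F$. Assume that it does. Note that $\mathcal F$ is closed under negation, and that $78\beta/m<\eta/4$.

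1. If $q(w)=q(w')$, then (4) gives
$$\psi_w(f)+\psi_{w'}(-f)\le-\tfrac74\mathbb E_wf^2+78\beta/m<\eta/4 .$$

2. Let $D$ and $D'$ be the two laws, and let $H$ and $H'$ be their approximations in $\mathcal H$. Put
$$f=\frac{H-H'}{H+H'},\qquad f^*=\frac{D-D'}{D+D'},\qquad\|g\|^2=\sum_y\big(D(y)+D'(y)\big)g(y)^2 .$$
Since $(\sqrt D+\sqrt{D'})^2\ge D+D'$, we have $\|f^*\|^2\ge h^2(D,D')\ge\eta$.

We next bound $\|f-f^*\|$. Fix $y$ with $D(y)+D'(y)>0$. Consider the points $(\sqrt{D(y)},\sqrt{D'(y)})$ and $(\sqrt{H(y)},\sqrt{H'(y)})$ of the plane. Let the first have norm $r$ and angle $\varphi^*$, and let the second have angle $\varphi$. Then $f^*(y)=\cos2\varphi^*$ and $f(y)=\cos2\varphi$, so
$$r\,|f(y)-f^*(y)|\le2r\,|\sin(\varphi-\varphi^*)|.$$
Now $r|\sin(\varphi-\varphi^*)|$ is the distance from the first point to the line spanned by the second. Hence $r|f(y)-f^*(y)|$ is at most twice the distance between the two points. This also holds if the second point is the origin, where $f(y)=0$. Squaring and summing over $y$,
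$$\|f-f^*\|^2\le4\big(h^2(D,H)+h^2(D',H')\big)\le\eta/5.$$

Finally, $\mathbb E_w(2f-f^2)+\mathbb E_{w'}(-2f-f^2)=\|f^*\|^2-\|f-f^*\|^2$. Using (4) and $\|f\|^2\le2\|f^*\|^2+2\|f-f^*\|^2$, we obtain
$$\psi_w(f)+\psi_{w'}(-f)\ge\tfrac34\|f^*\|^2-\tfrac54\|f-f^*\|^2-78\beta/m>\eta/4 .\qquad□$$

*Proof of Theorem 1.* Suppose that $T$ is good. By accessibility, $u_q\in V$, and $C(u_q)$ is exactly the set of labels of the transitions of $q$. Moreover,
$$p\,|C(u_q)|\le\sum_{\sigma\in C(u_q)}P(u_q\sigma)\le P(u_q).$$
Lemma 2 thus applies with $c=1/p$. Its bound is at most $\eta/80$ for some $N=O\big(\frac\ell{p\eta}\log\frac{n\ell}{p\eta}\big)$.

By Markov's inequality and $h^2\le\mathrm{KL}$, one run of Algorithm 2 approximates a given $\mathcal D_q^\ell$ within $\eta/40$ with probability at least $1/2$. So $\mathcal H$ is accurate except with probability $n2^{-J}\le\delta/4$.

By Lemmas 1 and 3, with overall probability at least $1-\delta$, two words of $V$ are separated exactly when they reach different states. The set $V$ contains $u_q$ for each state and $u_q\sigma$ for each transition, and all its words have positive probability. Step 4 therefore returns the structure of the target.

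The number of strings is $N_1+JN+\lceil16m/p\rceil$, where $|\mathcal H|\le JM$. This is within the stated bound. The running time is checked in section 7. □

### 6.1 Rare transitions and classical tests

The first consequence uses the accessibility parameter exactly as it is defined in [20].

**Corollary 1.** *Suppose that the target is $(\eta,\ell)$-distinguishable and that $P(u_q)\ge p$ for every state $q$. From $O\big(\frac{|\Sigma|\ell}{p\eta}\log\frac{n|\Sigma|\ell}{p\eta}\log\frac n\delta\big)$ strings, one can compute in polynomial time, with probability at least $1-\delta$, a subgraph of the target up to isomorphism. It contains all the states and every transition with $P(u_q\sigma)\ge p$.*

*Proof.* Take $C(v)=\Sigma$ in Algorithm 2. Lemma 2 applies with $c=|\Sigma|/p$, and the rest of the proof is unchanged. □

The classical test can also be added, so that nothing is lost on pairs of states that it separates more cheaply.

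**Corollary 2.** *Suppose that the target is $p$-accessible. Suppose that any two distinct states either satisfy $h^2(\mathcal D_q^\ell,\mathcal D_{q'}^\ell)\ge\eta$, or differ by more than $\mu$ on the probability of some prefix in $\Gamma^*$, where $\mu$ is known. Then the conclusion of Theorem 1 holds with $O\big(\frac1{p\mu^2}\log\frac n{p\delta}\big)$ additional strings.*

*Proof.* As in Lemma 3, the additional strings provide $m'=O(\mu^{-2}\log(M/\delta))$ complete continuations of each $w\in V$. The Dvoretzky–Kiefer–Wolfowitz inequality [17] states that an empirical distribution function has uniform error greater than $\epsilon$ with probability at most $2e^{-2m'\epsilon^2}$. The strings with a given prefix form an interval in lexicographic order. With $\epsilon=\mu/8$, all prefix probabilities after all $w\in V$ are therefore estimated within $\mu/4$, except with probability $\delta/2$.

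Run LIMA with $\delta/2$, and also separate $w$ from $w'$ when their estimates for some prefix differ by more than $\mu/2$. This test never separates words reaching the same state. Together with Lemma 3, it separates all other pairs. □

### 6.2 Identification without a time constraint

The factor $\ell$ in Lemma 2 arises because an estimation error is paid at every letter. It can be removed by pooling information across states, although the learner does not know which prefixes should be pooled.

**Theorem 2 (statistical sample size).** *Without a restriction on time, the fully $p$-accessible, $(\eta,\ell)$-distinguishable DPFA with at most $n$ states can be identified with confidence $1-\delta$ from*
$$O\!\left(\frac1{p\eta}\,\log^3\frac{n\ell}{p\eta}\,\log\frac n\delta\right)$$
*strings.*

Only Algorithm 2 changes. Its replacement uses the specialist update of Freund et al. [11], which is known to give guarantees on many subpopulations at once [6]. Our specialists are fragments of automata. When a string leaves a fragment, prediction is handed back to the learner itself. This will show that the average error on any set of branching states exceeds the largest error outside that set by very little. A halving argument then bounds the error at every state.

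**Selecting one prefix per string.** For $u\in T$, let $d(u)$ be its number of children in $T$, and let $\lambda(u)$ be the number of leaves at or below it. Put
$$\rho(u)=\frac{d(u)-1}{\lambda(u)\ln M}$$
if $d(u)\ge2$, and $\rho(u)=0$ otherwise.

If $u'$ is a child of $u$, then $\lambda(u)-\lambda(u')\ge d(u)-1$. Hence $(d(u)-1)/\lambda(u)\le\ln(\lambda(u)/\lambda(u'))$, and the values of $\rho$ sum to at most $1$ along every branch.

Given a string, we can thus select at most one of its prefixes in $T$, choosing $u$ with probability $\rho(u)$. Overall, $u$ is selected with probability $P(u)\rho(u)$. Given that $u$ is selected, the next $\ell$ letters have law $\mathcal D^\ell_{q(u)}$.

**Fragments.** Let $N$ be the number of rounds and $K=\ell MN$. A *record* is a tuple $(u,w,\nu,v)$, where $u$ is a proper prefix of $w\in T$, $\nu\in\{1,\dots,K\}$, and $v\in T\cup\{\bot\}$. There are at most $Z=M^2(M+1)K$ records.

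A *fragment* $\Phi$ is a nonempty set of records. Its domain is the set of their first components. It has a weight $\omega(\Phi)$, initially $(2Z)^{-|\Phi|}$. The initial weights sum to at most $1$. Let $\Omega(v)$ be the total weight of the fragments whose domain contains $v$.

The weights define random infinite words $G_v$ and $\Phi_u$, for $u$ in the domain of $\Phi$, by mutual recursion.

- To generate $G_v$, emit $\#$ forever if $v=\bot$ or $\Omega(v)=0$. Otherwise choose a fragment $\Phi$ whose domain contains $v$, with probability $\omega(\Phi)/\Omega(v)$, and generate $\Phi_v$.
- To generate $\Phi_u$, choose a record $(u,w,\nu,v)\in\Phi$ with probability proportional to $\nu$, and emit $u^{-1}w$. Continue with $\Phi_v$ if $v$ is in the domain of $\Phi$, and with $G_v$ otherwise.

Every record emits at least one letter, so the recursion is well defined. A superscript $\ell$ again denotes the law of the first $\ell$ letters.

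**Algorithm 3: Learning with fragments**

1. In each of $N$ rounds, draw a string and apply the selection above. Suppose that $u$ is selected and is followed by $y\in\Gamma^\ell$. If $\Omega(u)>0$ and $G_u^\ell(y)>0$, simultaneously multiply the weight of each $\Phi$ whose domain contains $u$ by $\Phi_u^\ell(y)/G_u^\ell(y)$.
2. Choose a round uniformly at random, and take the weights from its start. For every $w\in T$, every prefix $u$ of $w$ (including $w$), and every $v\in T\cup\{\bot\}$, return the law of the first $\ell$ letters of $u^{-1}w$ followed by $G_v$.

Since $G_u^\ell=\sum_\Phi\omega(\Phi)\Phi_u^\ell/\Omega(u)$, the update preserves the total weight. In particular, no weight ever exceeds $1$.

**Lemma 4.** *Suppose that the target is fully $p$-accessible and that $T$ is good. Put*
$$\gamma=\frac1N\left(1+\frac{16\ln M\,\ln(2Z)}p\right).$$
*For each state $q$, there is a fixed triple $(u,w,v)$ whose returned distribution $H$ satisfies*
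$$\mathbb E\,\mathrm{KL}(\mathcal D_q^\ell\|H)\le2\gamma\log_2\frac{16\ln M}p .$$

*Proof.* Let $B$ be the set of states with at least two moves. For $q\in B$, full accessibility implies that $d(u_q)$ is the number of moves of $q$. The leaves below $u_q$ are disjoint events, each of probability at least $p/8$, so $P(u_q)\ge\lambda(u_q)p/8$. The selection probabilities $\pi_q=P(u_q)\rho(u_q)$ therefore satisfy
$$\pi_q\ge\frac{p\,d(u_q)}{16\ln M}\ge\frac p{8\ln M},\qquad\sum_{q\in B}\pi_q\le1.\tag{5}$$
Write $\pi(S)=\sum_{q\in S}\pi_q$.

*The comparison fragments.* A *run* consists of a move $(q,a)$ with $q\in B$, followed by the forced moves up to the next $q'\in B\cup\{\bot\}$. There is no cycle of forced moves, because the automaton stops almost surely. So the label $z$ of the run has length at most $n$. Also $P(u_qz)=P(u_qa)\ge p$, and hence $u_qz\in T$. Associate with the run the record
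$$\big(u_q,\ u_qz,\ \lceil K\theta_q(a)\rceil,\ u_{q'}\big),\qquad\text{where }u_\bot=\bot .$$
For a nonempty $S\subseteq B$, let $\Phi(S)$ consist of the records of all runs that start in $S$. Then $|\Phi(S)|=\sum_{q\in S}d(u_q)$. The record of $(q,a)$ is chosen with probability at least $\theta_q(a)K/(K+M)$.

The fragment $\Phi(B)$ hands over only to $G_\bot$. Started at $u_q$, it is positive on the support of $\mathcal D_q^\ell$, so its weight stays positive. It follows that, in every round, $G^\ell_{u_q}$ is positive on this support for all $q\in B$. The same then holds for $\Phi(S)^\ell_{u_q}$ with $q\in S$. Only finitely many sequences of updates are possible, so the numbers
$$R(q)=\frac1N\sum_{i=1}^N\mathbb E\,\mathrm{KL}(\mathcal D_q^\ell\|G_{u_q,i}^\ell),\qquad q\in B,$$
are finite. They are not random.

*The error of a fragment.* Fix $S$, write $\Phi=\Phi(S)$, and let $q\in S$. Starting at $q$, follow runs of the target until they leave $S$ or until $\ell$ runs have been followed. If they leave at $q'\in B\setminus S$, append a word drawn from $\mathcal D_{q'}^\ell$. If they leave at $\bot$, append $\#^\ell$. The first $\ell$ letters have law $\mathcal D_q^\ell$.

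Now replace the probabilities of the runs by those of the records, and replace $\mathcal D_{q'}^\ell$ by $G^\ell_{u_{q'},i}$. The first $\ell$ letters then have law $\Phi^\ell_{u_q,i}$. Each run contributes at most $\ln(1+M/K)\le1/(\ell N)$ to the log-likelihood ratio. The chain rule and the data-processing inequality give
$$\mathrm{KL}(\mathcal D_q^\ell\|\Phi_{u_q,i}^\ell)\le\frac1N+\sum_{q'\in B\setminus S}\chi_{qq'}\,\mathrm{KL}(\mathcal D_{q'}^\ell\|G_{u_{q'},i}^\ell).\tag{6}$$
Here $\chi_{qq'}$ is the probability that the target leaves $S$ at $q'$ in this experiment. These numbers do not depend on the sample, and their sum over $q'$ is at most $1$.

*The average error on $S$.* The weight of $\Phi$ starts at $(2Z)^{-|\Phi|}$ and ends at most at $1$. So the logarithms of its update factors sum to at most $|\Phi|\ln(2Z)$. Taking expectations,
$$\sum_{i=1}^N\sum_{q\in S}\pi_q\,\mathbb E\Big[\mathrm{KL}(\mathcal D_q^\ell\|G^\ell_{u_q,i})-\mathrm{KL}(\mathcal D_q^\ell\|\Phi^\ell_{u_q,i})\Big]\le|\Phi|\ln(2Z).$$
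By (5), $|\Phi|\le16\,\pi(S)\ln M/p$. Divide by $N$ and use (6). With the maximum over the empty set taken as $0$, we get
$$\sum_{q\in S}\pi_qR(q)\le\pi(S)\Big(\gamma+\max_{q'\in B\setminus S}R(q')\Big).\tag{7}$$

*Halving.* Let $S_j=\{q\in B:R(q)>2j\gamma\}$ for $j\ge0$. By (7),
$$2\gamma\,\pi(S_{j+1})\le\sum_{q\in S_j}\pi_q\big(R(q)-2j\gamma\big)\le\gamma\,\pi(S_j).$$
Hence $\pi(S_j)\le2^{-j}$. By (5), $S_j$ is empty as soon as $2^j>8\ln M/p$. This proves the bound for $q\in B$, with the triple $(u_q,u_q,u_q)$.

A state $q\notin B$ emits a forced word $z$ with $|z|\le n$ and then reaches some $q'\in B\cup\{\bot\}$. Since $P(u_qz)=P(u_q)\ge p$, we have $u_qz\in T$. By data processing, the triple $(u_q,u_qz,u_{q'})$ has expected divergence at most $R(q')$, or zero if $q'=\bot$. □

*Proof of Theorem 2.* Use Algorithm 3 in step 2 of LIMA. Since $\ln Z=O(\log(\ell MN))$, the bound of Lemma 4 is at most $\eta/80$ for some $N=O\big(\frac1{p\eta}\log^3\frac{n\ell}{p\eta}\big)$. The proof of Theorem 1 now applies, with $|\mathcal H|\le JM^2(M+1)$. □

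## 7 Complexity and lower bounds

We first check the running time in Theorem 1. LIMA reads only the first $2n+\ell$ letters of each string. For a word $y$ of length $t\le\ell$, all the values $H_v^t(y)$ and $G_w^t(y)$ are obtained from (1), from right to left, in $O(\ell M^2)$ operations. (Corollary 1 costs an extra factor $|\Sigma|$.) A round of Algorithm 2 evaluates $O(n\ell)$ words. Step 3 makes at most $M^2(JM)^2$ comparisons, each involving $2m$ terms.

All this can be done in exact arithmetic. Each vector $\alpha_w^t$ has a denominator of at most $M(N+1)$, and each $\hat\theta_v$ has a denominator of at most $N+|C(v)|+1$. The $\ell$-th power of the product of these denominators is a common denominator for (1), and it has polynomially many bits. The time is therefore polynomial.

### 7.1 Arbitrary learners

A standard two-point argument shows that Theorem 2 is optimal up to logarithmic factors.

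**Proposition 2.** *Let $p\le1/16$, $\eta\le1/4$, $n\ge4$, $|\Sigma|\ge6$ and $\ell\ge1$. Identifying the fully $p$-accessible, $(\eta,\ell)$-distinguishable DPFA with at most $n$ states, with confidence $1-\delta$, requires at least $\ln(1/(4\delta))/(16p\eta)$ strings.*

*Proof.* The state $q_f$ always stops. The states $q_\pm$ emit $1$ with probability $(1\pm\sqrt\eta)/2$ and $0$ otherwise, and go to $q_f$. The initial state emits each of $a,b,c$ with probability $4p$, and $d$ otherwise. The letters $a,b,d$ lead to $q_+,q_-,q_f$ respectively. The letter $c$ leads to $q_+$ in one target and to $q_-$ in the other.

The two targets belong to the class and are not isomorphic. Their affinity is $1-4p(1-\sqrt{1-\eta})\ge1-4p\eta$. By Le Cam's inequality, the two error probabilities of a test on $N$ strings sum to at least $\frac12\mathrm{BC}^{2N}$. Thus $2\delta\ge\frac12e^{-16p\eta N}$. □

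### 7.2 Polynomial-time learners

Accessibility gives the learner information about individual bits of $s$ in Example 1, through strings that start near the end. To weaken this information, we close the automaton into a cycle and spread the evidence over many laps.

**Theorem 3 (reduction from parity with noise).** *Let $k\ge1$, $\ell\ge2k+4$ and $\kappa=k+1+\log_2\ell$. Let $\eta\le1/100$ and $p\le1/(16\kappa)$ be powers of $1/2$. Suppose that a learner identifies, with confidence $3/4$, the fully $p$-accessible, $(\eta,\ell)$-distinguishable DPFA with at most $2\kappa+2$ states and $4\kappa+1$ letters, from*
$$N\le\frac{\ell}{10^5\,\kappa^2\,p\,\eta}$$
*strings. Then $\mathrm{LPN}_k$ can be solved with probability at least $1/2$ by one call to the learner, on a sample of total length at most $20N\ell$, and additional time polynomial in $\ell/(p\eta)$.*

*Proof.* Let $r\ge1$ be the largest integer with $2^r(k+r+1)\le\ell$. Put $W=2^r$ and $g=k+r+1$. Then $g\le\kappa$ and $Wg\le\ell<4Wg$. Let $\xi$ be the power of $1/2$ with $11\eta/W\le\xi^2<44\eta/W$. In particular, $\xi\le1/2$ and $\xi^2W<1$.

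*The target.* Its states are $q_0$, a state $q_f$ that always stops, and the pairs $(i,b)$ with $0\le i<g$ and $b\in\{0,1\}$.

- The state $q_0$ emits each letter $c_{i,b}$ with probability $4p$ and goes to $(i,b)$. With the remaining probability, which is at least $1/2$, it emits $c$ and goes to $q_f$.
- For $i<k$, state $(i,b)$ emits $a_i^x$ for a fair bit $x$, and goes to $(i+1,\,b\oplus s_ix)$.
- State $(k,b)$ emits $a_k^y$, where $y=b$ with probability $(1+\xi)/2$, and goes to $(k+1,b)$. We call $y$ a *label*.
- For $i>k$, state $(i,b)$ emits $a_i^x$ for a fair bit $x$. If $x=0$, it goes to $(0,b)$. If $x=1$, it goes to $(i+1,b)$, or to $q_f$ when $i=g-1$.

There are $2g+2$ states and $4g+1$ letters. Each move of $(i,b)$ has probability at least $1/4$, so the target is fully $p$-accessible. The letters $c_{i,b}$ name the states, so the structure determines $s$.

After a label, the string either ends or produces another label within $g$ letters, and it ends with probability $1/W$. Its expected length is therefore at most $1+g+Wg\le2\ell$.

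*Distinguishability.* Distinct states emit disjoint sets of first letters, except for the pairs $(i,0),(i,1)$. From these two states, the first $\ell$ letters have the same law once the values of the labels are erased. Given this erased word, the labels are independent and have opposite biases from the two states. The affinity is thus $\mathbb E(1-\xi^2)^{Y/2}$, where $Y$ is the number of labels among the first $\ell$ letters.

A first label occurs within $g$ letters with probability at least $1/2$. Hence
$$\Pr(Y\ge W)\ge\tfrac12(1-1/W)^{W-1}\ge\frac1{2e}.$$
It follows that
$$h^2\ge\frac1e\Big(1-e^{-\xi^2W/2}\Big)\ge\frac{\xi^2W}{4e}\ge\eta .$$

*A nearby distribution.* Let $\tilde{\mathcal D}$ be the law obtained by replacing the first label of a string, if there is one, by a fair bit. Labels do not affect later states. The divergence from a bit of bias $\xi$ to a fair bit is at most $\xi^2$. Since $\xi^2<176\,\eta g/\ell$,
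$$N\cdot\mathrm{KL}(\mathcal D_{q_0}\|\tilde{\mathcal D})\le8Npg\,\xi^2\le\frac{1408\,Np\eta g^2}\ell<0.015 .$$
By Pinsker's inequality, samples of size $N$ from the two laws are within total variation distance $1/10$.

*Simulation.* We can sample $\tilde{\mathcal D}$ from LPN examples. The first letter, the letters at positions $i>k$, and everything up to and including the first label do not depend on $s$. We generate them directly.

Suppose that the first letter is $c_{i,b}$. Let $z_1\in\{0,1\}^k$ hold the bits emitted at positions $0,\dots,k-1$ before the first label, with zeros at positions not visited.

Each later label is preceded by a complete pass through these $k$ positions. For the $j$-th label, $j\ge2$, take a fresh example $(z_j,y_j)$ and emit the bits of $z_j\oplus z_{j-1}$ during the pass. These bits are uniform and independent of the past. After the pass, the hidden bit of the state is $b\oplus\langle s,z_j\rangle$.

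As the label, emit $b\oplus y_j$ with probability $2\xi$, and a fair bit otherwise. It equals the hidden bit with probability $(1+\xi)/2$, with independent noise. The simulated string has exactly the law $\tilde{\mathcal D}$.

*Conclusion.* Simulate $N$ strings, giving up if their total length exceeds $20N\ell$. By Markov's inequality, this happens with probability at most $1/10$. Otherwise run the learner and read $s$ from its output. The probability of success is at least $3/4-1/10-1/10>1/2$. □

**Corollary 3.** *Under the LPN assumption, no polynomial-time learner identifies the fully $p$-accessible, $(\eta,\ell)$-distinguishable DPFA with confidence $3/4$ from*
$$O\big((n|\Sigma|)^C\,\ell^{a}\,p^{-b}\,\eta^{-c}\big)$$
*strings, for constants $C,a,b,c\ge0$ with $\min(a,b,c)<1$.*

*Proof.* Start from $\ell=\Theta(k)$, $1/p=\Theta(k)$ and $\eta=1/128$, with constants that satisfy Theorem 3. Among $\ell$, $1/p$ and $1/\eta$, choose one whose exponent is less than $1$, and raise it to $\Theta(k^D)$. We still have $\kappa=\Theta(k)$. For a large enough constant $D$ and all large $k$, the learner's sample size is below the threshold of Theorem 3. This solves $\mathrm{LPN}_k$ in polynomial time. □

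## 8 Conclusion and further work

When transitions have frequent prefixes, the $L_\infty$ hypothesis in the identification theorem of Thollard and Clark [20] can be replaced by Hellinger distinguishability while keeping polynomial time. For fully accessible targets, the sample complexity is $1/(p\eta)$ up to logarithmic factors. LIMA uses about $\ell$ times as many strings, and under the LPN assumption no polynomial-time learner can lower the exponent of that factor.

Our guarantees require valid values of $p$, $\eta$ and $\ell$, and we have not optimised the logarithmic factors. The lower bound of Theorem 3 uses cycles and a growing alphabet. We do not know whether the same gap occurs for acyclic automata. An experimental comparison with state-merging algorithms also remains to be done.

## References

1. J. A. Bagnell, S. Kakade, A. Y. Ng, and J. Schneider. Policy search by dynamic programming. In *NIPS*, 2003.
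2. B. Balle, J. Castro, and R. Gavaldà. Learning probabilistic automata: a study in state distinguishability. *Theoretical Computer Science*, 473:46–60, 2013.
3. B. Balle, J. Castro, and R. Gavaldà. Adaptively learning probabilistic deterministic automata from data streams. *Machine Learning*, 96:99–127, 2014.
4. Y. Baraud. Estimator selection with respect to Hellinger-type risks. *Probability Theory and Related Fields*, 151:353–401, 2011.
5. R. Baumgartner and S. Verwer. PAC learning PDFA from data streams. arXiv:2604.02244, 2026.
6. A. Blum and T. Lykouris. Advancing subgroup fairness via sleeping experts. In *ITCS*, 2020.
7. R. C. Carrasco and J. Oncina. Learning deterministic regular grammars from stochastic samples in polynomial time. *Theoretical Informatics and Applications*, 33(1):1–20, 1999.
8. R. Cipollone, A. Jonsson, A. Ronca, and M. S. Talebi. Provably efficient offline reinforcement learning in regular decision processes. In *NeurIPS*, 2023.
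9. A. Clark and F. Thollard. PAC-learnability of probabilistic deterministic finite state automata. *Journal of Machine Learning Research*, 5:473–497, 2004.
10. A. Deb, R. Cipollone, A. Jonsson, A. Ronca, and M. S. Talebi. Tractable offline learning of regular decision processes. arXiv:2409.02747, 2024.
11. Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. In *STOC*, 1997.
12. O. Guttman, S. V. N. Vishwanathan, and R. C. Williamson. Learnability of probabilistic automata via oracles. In *ALT*, 2005.
13. M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie. On the learnability of discrete distributions. In *STOC*, pages 273–282, 1994.
14. L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
15. A. Liu and A. Moitra. Model stealing for any low-rank language model. In *STOC*, 2025.
16. G. Mahajan, S. Kakade, A. Krishnamurthy, and C. Zhang. Learning hidden Markov models using conditional samples. In *COLT*, pages 2014–2066, 2023.
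17. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.
18. N. Palmer and P. W. Goldberg. PAC-learnability of probabilistic deterministic finite state automata in terms of variation distance. *Theoretical Computer Science*, 387(1):18–31, 2007.
19. D. Ron, Y. Singer, and N. Tishby. On the learnability and usage of acyclic probabilistic finite automata. In *COLT*, pages 31–40, 1995.
20. F. Thollard and A. Clark. Learning stochastic deterministic regular languages. In *ICGI*, volume 3264 of *LNCS*, 2004.
21. P. Wieczyński. Stable reconstruction of finite-state ε-machines from block distributions. arXiv:2612.33578, 2026.
22. Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27(5):1564–1599, 1999.
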